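# EndoWake with All Its Sparse Cuts: A Sharp Threshold for Vacuous Bounds in Wind Farm Layout Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The Wind Farm Layout Optimization problem asks for the positions of at most $N$ turbines that maximize the expected power. The EndoWake model of Fischetti and Fischetti makes the wind field part of a mixed-integer linear program. They proved that its linear relaxation returns a trivial bound when, for their calibration, there is at most one turbine per nine cells. We determine how far this vacuity extends under cutting and branching.

Define the *order* of an inequality as the number of cells whose power variables it involves, its coefficients on the layout and wind variables being unrestricted. We add all inequalities of order at most $k\ge1$ that are valid without the turbine budget, and show that the root bound is exactly the wake-free production whenever the density is at most $1/(k+9)$. On $n\times n$ grids with $3\mid n$ and $N>n/3$, this condition is also necessary.

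The same threshold governs the search tree. At a fixed density not exceeding it, branch-and-cut with arbitrary disjunctions on layout and wind, and with all locally valid cuts of order at most $k$, needs $2^{\Omega(N)}$ leaves to gain any fixed fraction of the wake-free bound. Above the threshold, a fixed fraction is gained at the root.

**Keywords:** Discrete optimization; wind farm layout optimization; sparse cutting planes; branch-and-cut; lower bounds.

## 1 Introduction

In *Wind Farm Layout Optimization* one selects at most $N$ cells of a grid, subject to a minimum separation, so that turbines placed there produce as much as possible. The objective is not additive, because each turbine slows the wind behind it. The *EndoWake* model of Fischetti and Fischetti (2026a) describes this effect inside a Mixed-Integer Linear Program (MILP). Each cell has a binary layout variable $x$ and, for each wind scenario, a wind variable $w$ and a power variable $z$.

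The obstacle to solving the model is its dual bound. The main theoretical result of that paper, its Proposition 2, states that below a density threshold the linear relaxation has value $NP_{\max}$, where $P_{\max}$ is the rated power of a turbine. For the calibrated model the threshold is $1/9$. Two particular repairs are then examined, and neither goes below $NP_{\rm free}$, the production of $N$ turbines in undisturbed wind. This leaves open which cuts can go below that value, and whether branching can make up for those that cannot.

We answer both questions in terms of one parameter. The *order* of a linear inequality in $(x,w,z)$ is the number of cells at which some power variable has a nonzero coefficient. An inequality of small order may involve every layout and wind variable of the farm. Let $\theta$ be the number of allowed turbines per cell. Stated for the calibrated model, our contributions are the following.

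- *The bound stays vacuous under all cuts of small order.* Consider the inequalities that are valid without the turbine budget. For $\theta\le1/9$, adding all those of order zero, that is, the entire convex hull in layout and wind, leaves the bound at $NP_{\max}$. For $k\ge1$ and $\theta\le1/(k+9)$, adding all those of order at most $k$ gives exactly $NP_{\rm free}$ (Proposition 2).

- *The threshold is exact.* We introduce *window inequalities*, which lower the bound as soon as $\theta>1/(k+9)$, on every $n\times n$ grid with $3\mid n$ and $N>n/3$ (Proposition 4). The known threshold $1/9$ is thus the case $k=0$ of a sharp condition.

- *The vacuity extends from the root to the tree.* For every fixed $k\ge1$ and every fixed density, a tree with $2^{o(N)}$ leaves improves the root bound of order $k$ by only $o(N)$ (Proposition 5). Here the cuts may be local and may use the budget. For $\theta\le1/(k+9)$, the smallest proof of optimality has $2^{\Theta(N)}$ leaves (Proposition 6).

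- *Raising the order closes the gap.* On large grids, the root gap of order $k$ is $O(\log k/\sqrt k)$ per cell (Proposition 7).

The work is theoretical, and we report no experiments. The threshold at the root holds at finite sizes, including those of the published instances. The results on trees are asymptotic.

Section 2 discusses earlier work. Section 3 recalls the model and proves the property of its wind fields that we need. Sections 4 and 5 treat the two sides of the threshold, Section 6 treats branch-and-cut, and Section 7 lists open questions.

## 2 Related work

Fischetti and Fischetti (2026a) obtain their vacuous bound from a uniform fractional layout, which is also our starting point. They prove that the bound survives a lifting of the wake rows. They observe computationally that it survives the single-source deficit inequalities, and that the perspective reformulation stops at the wake-free value. Their band inequalities, which sum the power over a full strip of the grid, do better.

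Fischetti and Fischetti (2026b) show that the convex relaxation in the cube of the wind speed is also vacuous, so that the Benders cuts derived from it cannot beat the wake-free value. They then obtain much stronger bounds by a Dantzig–Wolfe reformulation on strips. Each of these negative results concerns one specified family of cuts at the root. We know of no earlier result for EndoWake on all cuts of a given order, or on the size of the tree.

Closures under sparse cuts were studied by Dey et al. (2015, 2018). The second of these papers bounds their strength for packing problems by a variant of the fractional chromatic number. Our closure is of this kind, with sparsity imposed on the power variables alone. The rescaling of the uniform point in Section 4 resembles the argument by which Lovász and Schrijver (1991) show that a uniform point survives several rounds of lift-and-project for the stable set problem.

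Exponential lower bounds for trees with general disjunctions are due to Dadush and Tiwari (2020), Dey et al. (2023), and Dey and Shah (2022). Basu et al. (2022) relate tree size to the sparsity of the disjunctions. Dey and Shah average two solutions that lie in a common leaf. We also average solutions in a leaf, but our average must survive all cuts of order at most $k$ that are valid for that leaf. For this we use an elementary form of the coordinate-fixing argument of Göös et al. (2016). Cutting a planar instance into nearly independent blocks goes back to Hochbaum and Maass (1985) and Baker (1994).

## 3 The MILP model and its closures

We use the model of Fischetti and Fischetti (2026a), without installation costs and without a lower bound on the number of turbines. Each scenario divides the grid into *propagation planes*, ordered along the wind. A *layout* is a set of allocatable cells that respects the minimum separation.

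| symbol | meaning |
|---|---|
| $\mathcal C$, $\mathcal A$ | grid cells; allocatable cells |
| $N$, $\theta=N/\lvert\mathcal A\rvert$ | turbine budget (any positive real); density |
| $V_s$, $p_s$ | free-stream speed and probability of scenario $s$ |
| $\mathrm{up}_s(c,m)$ | neighbors of $c$ on the previous plane, $m=-2,\dots,2$ |
| $\mathcal F_s(c)$ | footprint of $c$, a subset of the next plane |
| $K_m$ | kernel weights, non-negative with sum one |
| $\gamma\in(0,1)$, $\rho\in[0,1)$ | recovery rate; fraction of the speed left behind a rotor |
| $P$ | power curve, non-decreasing on the modeled speeds, with values in $[0,P_{\max}]$ |
| $P_{\rm free}=\sum_sp_sP(V_s)$ | expected power of an undisturbed turbine |

The curve $P$ may be the exact one or its piecewise-linear interpolant. In the latter case we project out the SOS2 weights. We write $x(R)=\sum_{c\in R}x_c$.

**The optimization model.** A neighbor outside the grid has speed $V_s$. The problem is to maximize

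$$f(z)=\sum_sp_s\sum_{c\in\mathcal A}z^s_c \tag{1}$$

subject to the following constraints, for all scenarios $s$:

$$0\le w^s_c\le\Phi^s_c(w):=\gamma V_s+(1-\gamma)\sum_mK_m\,w^s_{\mathrm{up}_s(c,m)},\qquad c\in\mathcal C, \tag{2}$$

$$w^s_{c'}\le\rho\,w^s_c+V_s(1-x_c),\qquad c\in\mathcal A,\ c'\in\mathcal F_s(c), \tag{3}$$

$$0\le z^s_c\le\min\{P(w^s_c),\,P_{\max}x_c\},\qquad c\in\mathcal A, \tag{4}$$

$$x\text{ is the incidence vector of a layout}, \tag{5}$$

$$x(\mathcal A)\le N. \tag{6}$$

Rows (2) imply $w^s\le V_s$. Let $\mathcal E$ be the set of points satisfying (2)–(5), and let $\mathcal E(N)$ be the subset that also satisfies (6).

The linear relaxation replaces (5) by clique inequalities and bounds. It replaces $P$ in (4) by a concave non-decreasing majorant $\bar P$, which reaches $P_{\max}$ at the rated speed $v_r$.

**Closures.** For $Y\subseteq\mathcal E$, let $\mathrm{cl}_k(Y)$ be the set of points satisfying every linear inequality of order at most $k$ that is valid for $Y$.

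Given a set $Z$ of cells, a *$Z$-witness* for a point $y=(x,w,z)$ is a convex combination of points of $Y$ that agrees with $y$ on $x$, on $w$, and on the power variables $z_Z$ of the cells of $Z$. If $y$ has a $Z$-witness for every $Z$ with $|Z|\le k$, then $y\in\mathrm{cl}_k(Y)$. For compact $Y$ the converse holds, by separation.

For $k\ge1$, the *root bound of order $k$* is

$$U_k(N)=\max\{f(z):(x,w,z)\in\mathrm{cl}_k(\mathcal E),\ x(\mathcal A)\le N\}.$$

Every row of the linear relaxation has order at most one. Hence $U_k(N)$ is the value of that relaxation after adding all inequalities of order at most $k$ valid for $\mathcal E$. We define $U_0(N)$ in the same way, keeping the relaxed rows (4). The known families have the following orders.

| family | order |
|---|---|
| lifted wake rows, single-source deficit inequalities | $0$ |
| perspective inequalities, upwind cuts, Benders cuts | $1$ |
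| band inequalities on an $n\times n$ grid | $n$ or $2n$ |
| Dantzig–Wolfe strips of width four, after projection | at most $4n$ |

**Constants.** Let $\chi$ be the least number such that the constant vector $1/\chi$ on $\mathcal A$ is a convex combination of layouts. This is the fractional chromatic number of the conflict graph. Let $\kappa\ge0$ be the smallest coefficient of $w^s_u$ in $\Phi^s_c$, over all $s$, $u$ and $c\in\mathcal F_s(u)$. Let $h$ be the largest number of footprints of one scenario that contain a common cell. Put

$$\nu=1-\min\{\rho,\kappa\},\qquad \Gamma=\nu h/\gamma .$$

The *reference setting* is that of the main experiments of Fischetti and Fischetti (2026a):

- The grid is $n\times n$ with $n\ge3$, and all cells are allocatable. Two cells conflict when both their coordinates differ by at most two.
- There are four equiprobable axial winds of speed $V=10<v_r=10.34$, and $P(v)<P(V)$ for $v<V$.
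- The footprint is the single cell downwind, $K_{\pm1}=0.02662$, $K_{\pm2}=0$, $\gamma=0.11859$ and $\rho=0.293$.

In this setting $\chi=9$, since the nine residue classes modulo three are layouts and a $3\times3$ window is a clique. Moreover $h=1$, $\kappa>\rho$ and $\Gamma=(1-\rho)/\gamma<6$.

**A mean field that ignores correlations.** We shall need different distributions of layouts to produce the same mean wind field. The maximal feasible field is unsuitable, because it is not affine in the layout. We use a linear superposition of wakes, in the manner of Lissaman (1979). Fix a scenario and drop its index. For $x\in[0,1]^{\mathcal A}$ define, plane after plane,

$$\ell_c(x)=(1-\gamma)\sum_mK_m\,\ell_{\mathrm{up}(c,m)}(x)+\nu\sum_{u:\,c\in\mathcal F(u)}x_u,\qquad w^{\rm lin}_c(x)=V\bigl(1-\ell_c(x)\bigr), \tag{7}$$

with $\ell=0$ outside the grid. The map $w^{\rm lin}$ is affine. At an individual layout it can be negative, and hence infeasible. The next proposition shows that non-negativity of its mean is enough.

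**Proposition 1 (Linear mean field).**

(a) *For every $x$ and $c$ we have $\ell_c(x)\le\Gamma\max_ux_u$. For a single turbine, $x=e_u$, we have $\ell(e_u)\le1$ everywhere and $\ell_u(e_u)=0$.*

(b) *Let $X$ be any random layout whose incidence vector has mean $x$, and suppose that $\ell(x)\le1$. Then each value of $X$ can be given a field $w(X)$ satisfying (2) and (3), in such a way that $\mathbb E\,w(X)=w^{\rm lin}(x)$.*

*Proof.* (a) The first bound follows by induction over the planes, from $(1-\gamma)\Gamma+\nu h=\Gamma$. For $x=e_u$, the function $\ell$ vanishes up to and including the plane of $u$. It is at most $\nu\le1$ on the next plane, and its maximum over a plane does not increase afterwards.

(b) Suppose that $w=w(X)$ has been constructed on the planes before $c$, is feasible there, and has the required mean. Put

$$\hat w_c=\min\bigl(\{\Phi_c(w)\}\cup\{\rho w_u:u\in X,\ c\in\mathcal F(u)\}\bigr)\ge0 .$$

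Every value in $[0,\hat w_c]$ is feasible at $c$.

Let $c\in\mathcal F(u)$. Then $\Phi_c(w)$ is a convex combination of numbers not exceeding $V$, in which $w_u$ has weight at least $1-\nu$. Therefore

$$\Phi_c(w)\le\nu V+(1-\nu)w_u\le\nu V+\rho w_u .$$

It follows that $\hat w_c\ge\Phi_c(w)-\nu V\,|\{u\in X:c\in\mathcal F(u)\}|$. As $\Phi_c$ is affine, taking expectations gives

$$\mathbb E\,\hat w_c\ \ge\ \Phi_c\bigl(w^{\rm lin}(x)\bigr)-\nu V\sum_{u:\,c\in\mathcal F(u)}x_u\ =\ w^{\rm lin}_c(x)\ \ge\ 0 .$$

Choose a constant $\tau\in[0,1]$ with $\tau\,\mathbb E\,\hat w_c=w^{\rm lin}_c(x)$, and set $w_c=\tau\hat w_c$. ∎

## 4 A weak closure

The idea is that a cut of order $k$ inspects the power of only $k$ cells. We write the uniform fractional layout as a mixture in which each of these cells, when it carries a turbine, carries the only turbine of the farm. These events have total probability $k\theta$, and all other cells must receive their turbines in the remaining events. The statement holds for any site and any wind rose.

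**Proposition 2 (Vacuous bound of order $k$).**

(a) *If $\theta\max\{\chi,\ \Gamma+\max_sv_r/V_s\}\le1$, then $U_0(N)=NP_{\max}$.*

(b) *If $k\ge1$ and $\theta\,(k+\max\{\chi,\Gamma\})\le1$, then $U_k(N)=NP_{\rm free}$.*

*In the reference setting, the conditions read $9N\le n^2$ and $(k+9)N\le n^2$.*

*Proof.* For the upper bounds, sum $z^s_c\le P_{\max}x_c$ in case (a), and the valid inequalities $z^s_c\le P(V_s)x_c$ in case (b).

For the lower bounds, put $k=0$ in case (a). In both cases $\theta(k+\max\{\chi,\Gamma\})\le1$. Consider the point

$$\bar x_c=\theta,\qquad \bar w^s=w^{s,\rm lin}(\bar x),\qquad \bar z^s_c=\theta P(V_s).$$

We construct a $Z$-witness for it, where $Z\subseteq\mathcal A$ and $|Z|=j\le k$. Put

$$\theta'=\frac{\theta}{1-j\theta}\le\frac1{\max\{\chi,\Gamma\}},$$

and let $x'$ equal $\theta'$ on $\mathcal A\setminus Z$ and zero on $Z$.

Since $\theta'\le1/\chi$ and subsets of layouts are layouts, $x'$ is the mean of a random layout $X'$. Since $\theta'\le1/\Gamma$, Proposition 1 gives $X'$ feasible fields with mean $w^{s,\rm lin}(x')$ in every scenario. Applied to the constant layout $\{u\}$, the same proposition shows that $w^{s,\rm lin}(e_u)$ is feasible for $\{u\}$ and has speed $V_s$ at $u$.

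Now draw a point of $\mathcal E$ as follows.

- For each $u\in Z$, with probability $\theta$, take the layout $\{u\}$, the fields $w^{s,\rm lin}(e_u)$, and the powers $z^s_u=P(V_s)$.
- With the remaining probability $1-j\theta$, take $X'$ with its fields, and $z=0$.

The mean layout is $\theta\sum_{u\in Z}e_u+(1-j\theta)x'=\bar x$. The mean field is $\bar w$, because $w^{s,\rm lin}$ is affine. The mean of $z^s_u$ is $\theta P(V_s)$ for each $u\in Z$. This is the required witness, so $(\bar x,\bar w,\bar z)\in\mathrm{cl}_k(\mathcal E)$. The point satisfies (6) and has value $NP_{\rm free}$, which proves (b).

In case (a), inequalities of order zero do not involve $z$, so we may raise every $\bar z^s_c$ to $\theta P_{\max}$ provided the relaxed rows (4) hold. By Proposition 1(a) and the hypothesis, $\bar w^s_c\ge V_s(1-\theta\Gamma)\ge\theta v_r$. Monotonicity and concavity of $\bar P$, with $\bar P(0)\ge0$, give $\bar P(\bar w^s_c)\ge\theta P_{\max}$, as needed.

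Finally, in the reference setting $\chi=9$ and $\Gamma+v_r/V<9$. ∎

In the reference setting, part (a) has the same hypothesis as Proposition 2 of Fischetti and Fischetti (2026a). It draws the same conclusion with the entire convex hull in $(x,w)$ added to the relaxation. In particular, it proves their computational observation on the single-source deficit inequalities. For other data the two hypotheses can differ, since ours involves $\chi$ and $\Gamma$.

Their test instances have $N=n+2$, and the condition in (b) becomes

$$k\le n-11 .$$

On every grid that they leave open, namely for $n\ge12$, all perspective, upwind and Benders cuts together therefore give exactly the wake-free value. On the $24\times24$ grid the same is true of all inequalities of order up to $13$ that are valid for $\mathcal E$. Their narrowest band inequalities have order $n$, which is within ten of the least order at which such an inequality can help.

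## 5 Window inequalities

This section concerns the reference setting. In a strip of three columns, any two turbines interact. If a set $Z$ of cells and a $3\times3$ window of the strip together carry more than one turbine on average, some power must therefore be lost in $Z$. The window adds nine layout variables to this argument and no power variable, which explains the number $k+9$.

Write $z_c=\sum_sp_sz^s_c$. For an integer $H\ge3$ put

$$\mu=(1-\gamma)\min\{K_0,K_1\}>0,\qquad \delta_H=\tfrac14\Bigl[P(V)-P\bigl(V-(1-\rho)V\mu^H\bigr)\Bigr]>0 .$$

Rectangles may extend beyond the grid, in which case we set $x=z=0$ on the missing cells.

**Proposition 3 (Validity of the window inequalities).** *Let $R$ be a rectangle of three columns and $H$ rows, let $W\subseteq R$ be a $3\times3$ window, and let $Z\subseteq R\setminus W$. Then*

$$z(Z)\ \le\ P_{\rm free}\,x(Z)-\delta_H\bigl(x(Z)+x(W)-1\bigr) \tag{8}$$

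*is valid for $\mathcal E$ and has order at most $|Z|$.*

*Proof.* If $x(Z)+x(W)\le1$, then (8) follows from $z_c\le P_{\rm free}x_c$.

Otherwise, for each turbine $c\in Z$ there is another turbine $u\in R$. Their columns differ by at most two, so their rows differ by some $g$ with $3\le g<H$. Consider the wind, north or south, for which $c$ is downwind of $u$, and let $d=V-w\ge0$ be its deficit.

By (3), the deficit at the footprint of $u$ is at least $(1-\rho)V$. By (2), a step of one row downwind and at most one column sideways retains at least the fraction $\mu$ of the deficit. Since $g-1\ge2$, a path of $g-1$ such steps inside the grid leads from the footprint to $c$. Hence $d_c\ge(1-\rho)V\mu^H$.

This wind has probability $1/4$, so $z_c\le P_{\rm free}-\delta_H$. Thus $z(Z)\le(P_{\rm free}-\delta_H)x(Z)$, and (8) follows because $x(W)\le1$. ∎

**Proposition 4 (Sharp threshold).**

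(a) *Let $k\ge1$, and let $H$ be a positive multiple of three. For all $n$ and $N$,*

$$U_k(N)\ \le\ NP_{\rm free}-\delta_H\left(\frac{\min\{k+9,\,3H\}}{3H}\,N-\Bigl\lceil\frac n3\Bigr\rceil\Bigl\lceil\frac nH\Bigr\rceil\right). \tag{9}$$

(b) *Let $3\mid n$ and $N>n/3$. Then $U_0(N)=NP_{\max}$ if and only if $9N\le n^2$. For every $k\ge1$,*

$$U_k(N)=NP_{\rm free}\quad\Longleftrightarrow\quad(k+9)\,N\le n^2 .$$

*Proof.* (a) Take a point of $\mathrm{cl}_k(\mathcal E)$ satisfying (6), and put $j=\min\{k,3H-9\}$. Cover the grid by $\lceil n/3\rceil\lceil n/H\rceil$ disjoint rectangles of three columns and $H$ rows.

Split each rectangle $R$ into $H/3$ windows, and let $W$ be one with the largest $x(W)$. Let $Z$ consist of the $j$ cells of $R\setminus W$ with the largest values of $x$. By these two choices, the $3H-9-j$ remaining cells have total weight at most $(3H-9-j)\,x(R)/(3H)$. Therefore

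$$x(Z)+x(W)\ge\frac{j+9}{3H}\,x(R).$$

Add (8) to the inequalities $z_c\le P_{\rm free}x_c$ for $c\in R\setminus Z$, and sum over the rectangles. This bounds $f(z)$ by the right-hand side of (9), with $x(\mathcal A)$ in place of $N$. The coefficient of $x(\mathcal A)$ is non-negative because $\delta_H\le P_{\rm free}$, so (9) follows.

(b) Sufficiency is Proposition 2. If $9N>n^2$, a partition of the grid into windows gives $x(\mathcal A)\le n^2/9<N$, and hence $U_0(N)<NP_{\max}$.

If $k\ge1$ and $(k+9)N>n^2$, take $H=n$. The term in parentheses in (9) equals $(\min\{k+9,3n\}N-n^2)/(3n)$, which is positive. ∎

On the $24\times24$ instance with $N=26$, the first order at which the bound falls below the wake-free value is thus exactly $14$. We use (8) only to locate the threshold. Its coefficient $\delta_H$ is a crude estimate, and we make no claim about its practical strength.

## 6 Branch-and-cut of bounded order

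We now let the grid grow at a fixed density. The grid is $n\times n$, all cells are allocatable, and the remaining data are fixed. We make two assumptions.

- The stencil and footprint of each scenario, and the conflict relation, are translation invariant. Each of them reaches at most $b$ cells in the maximum norm, for a fixed integer $b\ge1$.
- The curve $P$ is Lipschitz.

Both hold in the reference setting with the interpolated curve. The exact curve, which jumps at cut-in, is handled in Proposition 6. We write $\mathcal E_n$, $\mathcal E_n(N)$ and $U_k(n,N)$ to show the size of the grid, and $\mathrm{OPT}(n,N)$ for the optimum of (1)–(6).

### 6.1 Certificates

A *certificate of order $k$ with $T$ leaves* is a cover

$$\mathcal E_n(N)=Y_1\cup\dots\cup Y_T$$

by arbitrary subsets. Its *bound* is the maximum of $f$ over $\mathrm{cl}_k(Y_1)\cup\dots\cup\mathrm{cl}_k(Y_T)$.

Given a branch-and-cut tree, let $Y_j$ consist of the feasible points that satisfy the branching decisions of leaf $j$. If the rows of the relaxation at that leaf are valid for $Y_j$ and have order at most $k$, the relaxation contains $\mathrm{cl}_k(Y_j)$. The tree then proves no better bound than the certificate.

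For $k\ge1$ this covers arbitrary disjunctions on $x$ and $w$, local cuts, and cuts that use the budget. It covers SOS2 branching, whose effect projects to rows in a single pair $(w^s_c,z^s_c)$. It also covers masters that omit the wind variables. Reductions that discard feasible points, such as reduced-cost fixing, are covered only when the discarded parts are counted as leaves.

**Proposition 5 (Subexponential trees keep the root bound).** *For every $k\ge1$, $\theta>0$ and $\varepsilon>0$ there is $\zeta>0$ such that the following holds for all large $n$. With budget $N=\theta n^2$, every certificate of order $k$ with at most $2^{\zeta n^2}$ leaves has bound at least*

$$U_k(n,\theta n^2)-\varepsilon n^2 .$$

The proof first divides the grid into blocks that do not interact. It then finds a leaf containing many combinations of block solutions. The leaf will be so large that a group of its solutions can be rearranged on any $k$ blocks, outside a small exceptional set, without changing the average layout and wind. These rearrangements supply the witnesses.

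### 6.2 Insulated blocks

Let $Q$ be an $L\times L$ grid with $L\ge2$. The *depth* of a cell $c\in Q$ is $j(c)=\lfloor(\mathrm{dist}(c)-1)/b\rfloor$, where $\mathrm{dist}(c)$ is the distance in the maximum norm from $c$ to the cells outside $Q$. A point of $\mathcal E_L$ is *insulated* if $x$ and $w$ vanish at depth zero.

Insulated points placed on disjoint blocks of a larger grid, and completed by zeros, form a point of $\mathcal E_n$. Indeed, the stencil, footprint and conflicts of a cell of positive depth lie in its own block. At any other cell $c$, row (2) holds because $w^s_c=0$, and the rows (3) issued from $c$ hold because $x_c=0$.

To insulate a given point, we let the wind fade towards the boundary. Put

$$r=\lceil\gamma^{-1}\ln L\rceil,\qquad \tau_c=1-(1-\gamma)^{\min\{j(c),r\}},\qquad \xi=\mathrm{Lip}(P)\,(1-\gamma)^r\max_sV_s ,$$

and call the cells of depth greater than $r$ the *core*. The *taper* of $(x,w,z)$ is the point $(x',w',z')$ defined as follows. At every cell, $w'^s_c=\tau_cw^s_c$. On the core, $x'_c=x_c$ and $z'^s_c=\max\{0,z^s_c-\xi\}$. Off the core, $x'$ and $z'$ vanish.

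**Lemma 1 (Taper).** *The taper of a point of $\mathcal E_L$ is an insulated point of $\mathcal E_L$. There is a constant $C_0$, independent of $L$, such that $f(z')\ge f(z)-C_0L\ln L$ whenever $0\le z\le P_{\max}$.*

*Proof.* Fix a scenario. At depth zero $\tau_c=0$, so (2) holds there.

Let $j(c)\ge1$. The upwind neighbors of $c$ lie in $Q$ and have depth at least $j(c)-1$. Their factors are therefore at least $\tau^-=1-(1-\tau_c)/(1-\gamma)$. Put $g=\Phi_c(w)-\gamma V\in[0,(1-\gamma)V]$. Since $\tau_c-\tau^-=(1-\tau_c)\gamma/(1-\gamma)$, we get

$$\Phi_c(w')-\tau_c\Phi_c(w)\ \ge\ (1-\tau_c)\gamma V-(\tau_c-\tau^-)\,g\ \ge\ 0 .$$

This proves (2).

A core cell and its footprint share the factor $1-(1-\gamma)^r$, so (3) is preserved at the remaining turbines. At other cells it holds trivially. On the core $P(w'_c)\ge P(w_c)-\xi$, which gives (4). Removing turbines preserves (5).

At most $4(r+1)bL$ cells lie off the core. The loss in $f$ is thus at most $\xi L^2+4(r+1)bLP_{\max}$. This is $O(L\ln L)$, because $(1-\gamma)^r\le1/L$. ∎

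We next replace witnesses, whose weights are real numbers, by lists of equal length.

**Lemma 2 (Witnesses with equal weights).** *Let $k\ge1$, $\theta>0$ and $0<\eta<1/2$. There are an integer $q\ge1$ and a non-negative vector $\tilde y=(\tilde x,\tilde w,\tilde z)$ on $Q$ with*

$$\tilde x(Q)\le(1-\eta)\theta L^2,\qquad f(\tilde z)\ge(1-2\eta)\bigl(U_k(L,\theta L^2)-C_0L\ln L\bigr),$$

*such that the following holds. For each $Z\subseteq Q$ with $|Z|\le k$, there is a list $\Lambda_Z$ of $q$ insulated points whose average agrees with $\tilde y$ on $x$, $w$ and $z_Z$.*

*Proof.* Let $y$ attain $U_k(L,\theta L^2)$, and let $(x',w',z')$ be its taper. For a large integer $q$ put

$$\tilde x=\lfloor(1-\eta)q\,x'\rfloor/q,\qquad \tilde w=(1-\eta)w',\qquad \tilde z=(1-2\eta)z',$$

with rounding done componentwise. The first inequality is immediate, and the second follows from Lemma 1.

The set $\mathcal E_L$ is compact, so $y$ has a $Z$-witness for each $Z$. Fix these finitely many witnesses independently of $q$, and taper their points. The taper is linear in $(x,w)$ and convex in $z$. For each $Z$ we thus have a convex combination of insulated points whose mean layout and field are $(x',w')$, and whose mean power on $Z$ is at least $z'_Z$.

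Start the list $\Lambda_Z$ with $\lfloor(1-\eta)q\pi\rfloor$ copies of each point of weight $\pi$. This leaves at least $\eta q$ places free. The sum of the list falls short of $q(\tilde x,\tilde w)$ by a non-negative vector. This vector is bounded independently of $q$, vanishes at depth zero, and is integral in its $x$ part.

Make up the shortfall in $x$ with single-turbine points that have $w=z=0$. Make up the shortfall in $w$ with points that have $x=z=0$ and $0\le w^s\le\gamma V_s$. Every such field satisfies (2) and (3). These points are insulated, and a bounded number of them suffices, so they fit when $q$ is large. Fill the remaining places with the zero point.

On $Z$, the sum of the powers is at least $(1-\eta)qz'_Z-O(1)$, and it is non-negative. For large $q$ it is therefore at least $q\tilde z_Z$. Lowering power variables preserves feasibility, so we can obtain equality. ∎

### 6.3 The lower bound

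The *density* of a subset of a finite set is the fraction of the elements that it contains. The next lemma is the coordinate-fixing argument mentioned in Section 2.

**Lemma 3 (Fixing few blocks).** *Let $\Sigma_1,\dots,\Sigma_M$ be nonempty sets of size at most $J$, and let $\mathcal G\subseteq\prod_i\Sigma_i$ have density at least $2^{-g}$. Then one can fix the values of a set $B$ of at most $kJ^kg$ coordinates with the following property. Every assignment to at most $k$ further coordinates extends, together with the fixed values, to an element of $\mathcal G$.*

*Proof.* Start with $B=\emptyset$. At each stage, regard the elements of $\mathcal G$ that have the fixed values as a subset of $\prod_{i\notin B}\Sigma_i$.

Suppose that some assignment to a set $I$ of at most $k$ free coordinates does not occur. Let $a\le J^k$ be the number of all assignments to $I$, and fix $I$ to the most frequent one. The density is multiplied by at least

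$$\frac a{a-1}\ \ge\ 1+J^{-k}\ \ge\ 2^{J^{-k}} .$$

A density cannot exceed one, so there are at most $J^kg$ such steps. ∎

*Proof of Proposition 5.* Let $\varphi=\limsup_{n}U_k(n,\theta n^2)/n^2$, which is at most $P_{\max}$. Choose $L\ge2$ and $\eta\in(0,1/2)$ with

$$(1-2\eta)^3\,\frac{U_k(L,\theta L^2)-C_0L\ln L}{L^2}\ \ge\ \varphi-\frac\varepsilon2 , \tag{10}$$

and apply Lemma 2.

*Step 1: constants.* Let the alphabet $\Omega$ be the disjoint union of the lists $\Lambda_Z$, with repeated points counted as different letters. Then $q$ divides $|\Omega|$, and the average of $(x,w)$ over $\Omega$ is $(\tilde x,\tilde w)$.

A *column* is an element of $\Omega^t$. It is *balanced* if each letter occurs in it at least $t_0=\lceil(1-\eta)t/|\Omega|\rceil$ times. By the law of large numbers, we can fix $t$ so that the unbalanced columns have density at most $8^{-1/\eta}$. Put

$$J=|\Omega|^t,\qquad \sigma=\frac{\eta}{2kJ^k},\qquad \zeta=\frac{\sigma}{2tL^2}.$$

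None of these numbers depends on $n$.

*Step 2: a large leaf.* Place $M=\lfloor n/L\rfloor^2$ disjoint copies of $Q$ in the grid. Each word of $\Omega^M$ then defines a point of $\mathcal E_n$. A uniformly random word has on average $M\tilde x(Q)\le(1-\eta)\theta n^2$ turbines. By Markov's inequality, at least a fraction $\eta$ of the words respect the budget.

Consider a certificate with $T\le2^{\zeta n^2}$ leaves. One of its leaves, say $Y$, contains the points of a set $G$ of words of density at least $\eta/T$. For large $n$ we have $(\eta/T)^t\ge2^{-\sigma M}$.

*Step 3: many groups of solutions with the same average.* Consider the $t\times M$ matrices over $\Omega$. Those with all rows in $G$ have density at least $2^{-\sigma M}$. By a union bound over sets of columns, those with at least $\eta M$ unbalanced columns have density at most $2^M8^{-M}=4^{-M}$. Let $\mathcal G$ be the set of matrices with all rows in $G$ and fewer than $\eta M$ unbalanced columns. Its density is at least

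$$2^{-\sigma M}-4^{-M}\ \ge\ 2^{-\sigma M-1}.$$

Call two columns *equivalent* if their $t$ points have the same sum of $(x,w)$. The matrices are partitioned into boxes $\Sigma_1\times\dots\times\Sigma_M$, where each $\Sigma_i$ is an equivalence class. Fix a box in which $\mathcal G$ has density at least $2^{-\sigma M-1}$. Since this box meets $\mathcal G$, more than $(1-\eta)M$ of its classes contain a balanced column.

Apply Lemma 3 in this box. It fixes the columns of a set $B$ of blocks, where

$$|B|\le kJ^k(\sigma M+1)\le\eta M$$

for large $n$. Call a block $i$ *good* if $i\notin B$ and $\Sigma_i$ contains a balanced column. At least $(1-2\eta)M$ blocks are good.

*Step 4: the fractional point.* We define a point $y$ block by block, with $y=0$ outside the blocks. At the same time we define, for each block $i$ and each $Z\subseteq Q$ with $|Z|\le k$, a column $\omega_i(Z)\in\Sigma_i$ whose average agrees with $y$ on the variables $x$, $w$ and $z_Z$ of that block.

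Suppose that $i$ is not good. Take its fixed column if $i\in B$, and any column of $\Sigma_i$ otherwise. Use this column as $\omega_i(Z)$ for every $Z$, and let $y$ on the block be its average.

Suppose that $i$ is good. Take a balanced column of $\Sigma_i$, and mark $t_0$ occurrences of every letter. Obtain $\omega_i(Z)$ by overwriting the marked entries with $t_0|\Omega|/q$ copies of the list $\Lambda_Z$. The marked entries have average $(\tilde x,\tilde w)$ both before and after this change, so $\omega_i(Z)\in\Sigma_i$. On this block set

$$y=\frac{t_0|\Omega|}{t}\,\tilde y+\frac1t\,\bigl(\text{sum of the unmarked entries}\bigr).$$

This does not depend on $Z$, and Lemma 2 gives the required agreement. The value of $y$ on the block is at least $(1-\eta)f(\tilde z)$.

*Step 5: the point survives in the leaf.* Let $Z$ be any set of at most $k$ cells of the large grid, and let $Z_i$ be its part in block $i$. At most $k$ blocks outside $B$ meet $Z$. By Lemma 3, the box contains a matrix of $\mathcal G$ that has the fixed columns on $B$ and the column $\omega_i(Z_i)$ on each of those blocks.

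The $t$ rows of this matrix define points of $Y$. Their average agrees with $y$ on $(x,w)$, because the matrix lies in the box. It agrees with $y$ on $z_Z$, by the choice of the columns. It is therefore a $Z$-witness, and $y\in\mathrm{cl}_k(Y)$.

The value of $y$ is at least $(1-2\eta)M(1-\eta)f(\tilde z)$. By Lemma 2 and (10), this is at least $(\varphi-\varepsilon/2)ML^2$. Finally, $ML^2/n^2\to1$ and $U_k(n,\theta n^2)\le(\varphi+o(1))n^2$, so the claim holds for large $n$. ∎

### 6.4 Branching versus order

Combining the results gives the threshold for whole trees.

**Proposition 6 (Threshold for branch-and-cut).** *Consider the reference setting, with the exact or the interpolated power curve. Fix $k\ge1$ and $\theta>0$, put $N=\theta n^2$, and let $n\to\infty$.*

(a) *If $\theta\le1/(k+9)$, then for each fixed $\varepsilon>0$, every certificate of order $k$ with bound at most $(1-\varepsilon)NP_{\rm free}$ has $2^{\Omega(N)}$ leaves.*

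(b) *If $\theta>1/(k+9)$, then there is $\varepsilon_0>0$ such that $U_k(n,N)\le(1-\varepsilon_0)NP_{\rm free}$ for all large $n$.*

(c) *In case (a), the least number of leaves in a certificate of order $k$ with bound $\mathrm{OPT}(n,N)$ is $2^{\Theta(N)}$.*

*Proof.* (a) For the interpolated curve, combine Propositions 2(b) and 5.

For the exact curve, with cut-in speed $v_{\rm in}<V$, put $P_0(v)=\min\{P(v),\,\lambda\max\{0,v-v_{\rm in}\}\}$. For large $\lambda$ this is a non-decreasing Lipschitz minorant of $P$ on $[0,V]$, and $P_0(V)=P(V)$. Intersecting the leaves with the feasible set for $P_0$ gives a certificate for $P_0$ whose bound is no larger. The Lipschitz case applies to it.

(b) Fix a multiple $H$ of three with $3H\ge k+9$. The term in parentheses in (9) is $n^2\bigl((k+9)\theta-1\bigr)/(3H)-O(n)$.

(c) Applying (b) with a larger order shows that $\mathrm{OPT}(n,N)\le(1-\varepsilon_0)NP_{\rm free}$ for some $\varepsilon_0>0$ and all large $n$. The lower bound then follows from (a).

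For the upper bound, use one leaf for each of the at most $2^{n^2}=2^{O(N)}$ layouts within the budget. For a fixed layout, the feasible fields of a scenario have a greatest element $w^{s*}$ (Fischetti and Fischetti, 2026a, Proposition 1(b)). The inequalities $z^s_c\le x_cP(w^{s*}_c)$ are valid on the leaf, have order one, and give the exact value of the layout. ∎

Our last statement shows that the root gap per cell can be made arbitrarily small with an order that does not depend on the grid.

**Proposition 7 (Gap of order $k$).** *Under the two assumptions of this section, fix $k\ge4$ and put $L=\lfloor\sqrt k\rfloor$. Uniformly in $N$,*

$$U_k(n,N)-\mathrm{OPT}(n,N)\ \le\ C_0\,\frac{\ln L}{L}\,n^2+O(n).$$

*Proof.* Let $y$ attain $U_k(n,N)$, and place $M=\lfloor n/L\rfloor^2$ disjoint $L\times L$ blocks in the grid. They miss $O(n)$ cells.

The restriction of a point of $\mathcal E_n$ to a block lies in $\mathcal E_L$, because replacing the outside speeds by $V_s$ relaxes (2). A block has at most $k$ cells, so $y$ has a witness for it. The restriction of $y$ to each block therefore lies in $\mathrm{conv}\,\mathcal E_L$.

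The average of these $M$ restrictions has at most $N/M$ turbines and value at least $(U_k(n,N)-O(n))/M$. By Carathéodory's theorem, it is a convex combination of points of $\mathcal E_L$ whose number is bounded independently of $n$. For each such point, of weight $\pi$, place its taper on $\lfloor\pi M\rfloor$ blocks, and set all other variables to zero. The result lies in $\mathcal E_n(N)$. Rounding loses $O(1)$, and tapering loses at most $MC_0L\ln L$. ∎

## 7 Conclusions

The vacuous root bound of EndoWake is the first case of a sharp rule. For the calibrated model, cuts that involve the power of at most $k$ cells detect the wakes when the density exceeds $1/(k+9)$. Up to that density the root bound ignores the wakes, and a tree of subexponential size gains only a vanishing fraction of it. This supports the choice, made in the two existing exact methods, of coupling the power variables of many cells.

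Several questions remain. When $n$ is not a multiple of three, our bounds determine the threshold only up to boundary effects. The constant $\zeta$ given by the proof of Proposition 5 is far too small to predict node counts on the published grids. That proposition also keeps the order fixed, so it does not apply to full-length bands or strips. Finally, we do not know the best possible rate in Proposition 7, or whether some finite order already makes the gap $o(n^2)$.
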